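# Last Iterate Rates for Time-Invariant Methods via Convergence Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Last iterate rates for minimax problems are proved one algorithm at a time, usually by finding a potential that decreases at every step. For extragradient+ (EG+), the simplest scheme stabilized by linear interpolation, such a rate has been missing even for monotone problems. We show that in the unconstrained case no algorithm-specific argument is needed. Consider any time-invariant first-order method with fading memory and nonnegative weights. If it converges, at whatever speed, on Lipschitz problems satisfying the weak Minty variational inequality, then its last iterate satisfies $\|Fz^K\|^2=\mathcal O(1/K)$ on all cohypomonotone problems strictly inside the same parameter range. For methods without memory, the last iterate is within a constant factor of the best iterate on every instance. This answers a question of Pethick, Xie and Cevher about EG+, removes the logarithmic factor from their method RAPP, and gives last iterate rates for Lookahead. It also extends the last iterate rate of the optimistic gradient method to every $\rho>-1/L$. The proof rests on a rigidity property of cohypomonotone operators at points that the method never visits.

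## 1 Introduction

A generative adversarial network is usually taken from the end of its training run. Most guarantees for minimax optimization instead concern an average or the best iterate. The difference matters for stability, since a small average residual still allows a method to approach stationarity and then leave it again.

For structured nonconvex-nonconcave problems, the two kinds of guarantee have developed unevenly. Best iterate rates hold for many methods under the weak Minty variational inequality (MVI). Last iterate rates use its two-point version, cohypomonotonicity. Without anchoring they are known only for a few methods, and mostly in a small part of the range where those methods converge.

The basic example is extragradient+ (Diakonikolas et al., 2021),
$$z^{k+1}=z^k-\lambda\gamma F(z^k-\gamma Fz^k),\tag{EG+}$$
which interpolates between the current iterate and an extragradient step. The interpolation lets it tolerate more nonmonotonicity. It also breaks the standard argument that $\|Fz^k\|$ decreases (Gorbunov et al., 2022a). Pethick et al. (2023) recovered a last iterate rate with their relaxed approximate proximal point method (RAPP), which takes $\tau=\Theta(\log K)$ inner steps. They asked whether $\tau=2$, which is (EG+), is enough.

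We consider the general form of that question: *can a time-invariant method converge under the weak MVI and still have a slow last iterate under cohypomonotonicity?* For the broad class of methods in Section 3, and away from the boundary of the convergence range, it cannot.

**Table 1.** Last iterate rates $\mathcal O(1/K)$ for unconstrained, $L$-Lipschitz, $\rho$-comonotone problems. Each range is attained with suitable constant parameters.

| Method | Earlier guarantee | This paper |
|---|---|---|
| EG+ with $\lambda<1$ | best iterate (Pethick et al., 2022) | $\rho>-\frac1{2L}$ |
| RAPP | last iterate with $\tau=\Theta(\log K)$ (Pethick et al., 2023) | $\rho>-\frac1L$, fixed $\tau$ |
| Optimistic gradient | last iterate for $\rho\ge-\frac5{62L}$ (Gorbunov et al., 2023) | $\rho>-\frac1L$ |
| Lookahead over EG+ | asymptotic (Pethick et al., 2023) | $\rho>-\frac1{2L}$ |
| Lookahead over two gradient steps | best iterate (Pethick et al., 2023) | $\rho>-\frac1{3\sqrt3L}$ |
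| Any method of Section 3 | none | interior of its weak MVI range |

Our contributions are the following.

1. We show that asymptotic convergence under the weak MVI forces a quadratic dissipation inequality, and hence an $\mathcal O(1/K)$ average rate (Section 4).
2. We prove a rigidity lemma. Along a long and nearly straight stretch of a trajectory, a Lipschitz cohypomonotone operator is nearly invariant under translation in the direction of travel (Section 5).
3. We combine the two to obtain the last iterate rate for every convergent method in the class (Theorem 6.3). For methods without memory, all but boundedly many late iterates satisfy the rate with an explicit constant (Theorem 6.5).
4. We apply the result to EG+, RAPP, optimistic gradient and Lookahead (Corollary 7.1).

## 2 Related work

**Last iterate.** Golowich et al. (2020a,b) compared the last and best iterates of extragradient and optimistic gradient for monotone operators with a Lipschitz Jacobian. They also proved lower bounds of order $1/K$ for stationary methods. The Jacobian assumption was removed by Gorbunov et al. (2022a,b) and Cai et al. (2022), using potentials found with computer assistance. For cohypomonotone operators and equal stepsizes, Gorbunov et al. (2023) treat extragradient for $\rho\ge-1/(8L)$ and optimistic gradient for $\rho\ge-5/(62L)$; see also Tran-Dinh (2023). Anchored methods attain the faster rate $\mathcal O(1/K^2)$ with time-varying coefficients (Yoon & Ryu, 2021; Lee & Kim, 2021; Alacaoglu et al., 2024).

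**Weak MVI.** The condition is due to Diakonikolas et al. (2021). The range $\rho>-1/(2L)$ was reached by Pethick et al. (2022) and Böhm (2023), and $\rho>-1/L$ by Alacaoglu et al. (2024). The preprint arXiv:2612.33860 obtains the latter range for optimistic gradient, with average and best iterate rates.

**Lookahead.** The method of Zhang et al. (2019) was brought to games by Chavdarova et al. (2021). Pethick et al. (2023) analyzed it through quasi-nonexpansive operators, and Sanyal et al. (2026) bound the gap of its average iterate in convex-concave games.

**Techniques.** The form $Q_\rho$ below is the one behind algebraic stability of Runge–Kutta methods (Burrage & Butcher, 1979). Corollary 4.3 is an integral quadratic constraint in the spirit of Lessard et al. (2016), and its necessity is related to the lossless S-procedure of Megretski & Treil (1993). Goujaud et al. (2023) use cycles to refute convergence. The test point in Lemma 5.1 is a version of Minty's (1962) device. The proof of Theorem 6.1 follows the blow-up scheme common in regularity theory.

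## 3 Setup

We seek a zero of an operator $F:\mathcal H\to\mathcal H$ on a real Hilbert space. For $\min_x\max_y\phi(x,y)$ one takes $F=(\nabla_x\phi,-\nabla_y\phi)$.

**Definition 3.1.** The class $\mathcal W(\rho,L)$ consists of the $L$-Lipschitz operators $F$, on any real Hilbert space, with a designated zero $z^\star$ such that
$$\langle Fz,z-z^\star\rangle\ge\rho\|Fz\|^2\quad\forall z.$$
The subclass $\mathcal C(\rho,L)$ consists of those that are $\rho$-comonotone (cohypomonotone when $\rho<0$):
$$\langle Fz-Fz',z-z'\rangle\ge\rho\|Fz-Fz'\|^2\quad\forall z,z'.$$

A time-invariant method makes $s$ queries per iteration, with fixed real coefficients:
$$x_i^k=z^k-\sum_{l\ge0}\sum_{j=1}^sa^l_{ij}f_j^{k-l},\qquad f_i^k=Fx_i^k,\qquad z^{k+1}=z^k-\sum_{j=1}^sb_jf_j^k.\tag{M}$$
A *run* starts from a point $z^0$ and an arbitrary bounded history $(f^k)_{k<0}$. A *cold start* has zero history. The method is *memoryless* if $a^l=0$ for $l\ge1$.

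**Assumption 3.2.** The coefficients of (M) satisfy:

1. *Explicit:* the matrix $a^0$ is strictly lower triangular.
2. *Fading memory:* $\sum_l l\|a^l\|<\infty$.
3. *Nonnegative weights:* $b_j\ge0$ for all $j$, and $\eta:=\sum_jb_j>0$.

**Example 3.3.** Extragradient, EG+ and RAPP with fixed $\tau$ are memoryless methods of this form. So is Lookahead over any of them or over gradient descent ascent. Optimistic gradient has $s=1$ and $a^1=\gamma$. Heavy-ball momentum with parameter $|\beta|<1$ has $a^l=-b_1\beta^l$ for $l\ge1$.

The only other requirement on the method is qualitative.

**Assumption 3.4.** For some $L_0>0$ and $\rho_0\in[-1/L_0,0)$, every run on every $F\in\mathcal W(\rho_0,L_0)$ satisfies $\|f^k\|\to0$.

Throughout Sections 4–6 we suppose Assumptions 3.2 and 3.4 and fix
$$\rho\in(\rho_0,0],\qquad L\in(0,L_0).$$
Constants $c,C$ depend only on these four parameters and on the coefficients of (M). Subscripts indicate further dependence. In the analysis we take $\eta=1$. This loses nothing, since multiplying $F$ by $\eta$ and dividing the coefficients by $\eta$ leaves the iterates unchanged.

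## 4 Convergence forces dissipation

We first describe the motions that a method could sustain indefinitely.

**Definition 4.1.** A *pattern* is a tuple $g=(g_1,\dots,g_s)$ in a real Hilbert space, together with an orthogonal operator $U$ on that space. Put
$$\|g\|^2=\sum_i\|g_i\|^2,\quad\bar g=\sum_ib_ig_i,\quad(\mathcal Ag)_i=\sum_{l,j}a_{ij}^lU^{-l}g_j,\quad\Sigma_h=\sum_{l=0}^{h-1}U^l.$$
For $e=(i,j,h)$ with $i,j\in\{1,\dots,s\}$ and integer *lag* $h\ge0$, put
$$\Delta_eg=U^hg_i-g_j,\qquad X_eg=-\Sigma_h\bar g-\Delta_e\mathcal Ag.$$
The pattern is *$L$-feasible* if $\|\Delta_eg\|\le L\|X_eg\|$ for all $e$. Its *energy gain* is
$$Q_\rho(g)=\tfrac12\|\bar g\|^2-\sum_ib_i\langle g_i,(\mathcal Ag)_i+\rho g_i\rangle.$$

If the values $f_i^k=U^kg_i$ are fed to (M), then $X_eg=x_i^h-x_j^0$. Feasibility therefore says that these values could come from an $L$-Lipschitz operator.

**Theorem 4.2.** Every nonzero $L$-feasible pattern satisfies $Q_\rho(g)<0$.

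The proof bends a pattern with $Q_\rho(g)\ge0$ into a bounded orbit, and then adds one coordinate that enforces the weak MVI. Compactness gives a version that tolerates infeasibility.

**Corollary 4.3.** There are $c,C>0$ and an integer $P\ge1$ such that every pattern satisfies
$$Q_\rho(g)+c\|g\|^2\le CV(g)^2,\qquad V(g):=\max_{e:\,h\le P}\big(\|\Delta_eg\|-L\|X_eg\|\big)_+.\tag{1}$$

Square-summable sequences indexed by $\mathbb Z$ are patterns, with $U$ equal to the shift $(Sg)^k=g^{k+1}$. To apply (1) to a run, we collect the effect of its history in
$$r^k=-\sum_{l>k}a^lf^{k-l}\qquad(k\ge0),$$
and from then on set $f^k=r^k=0$ for $k<0$. Fading memory gives $r\in\ell^2$. A norm without a time index is the $\ell^2$ norm. Write
$$v=\bar f,\qquad\sigma=\|Fz^0\|+\|r\|.$$
For $k\ge0$ and $e=(i,j,h)$ we have
$$x_i^{k+h}-x_j^k=(X_ef+\Delta_er)^k,\qquad\|f^k\|\le C_k\sigma.\tag{2}$$
The identity restates (M). The bound follows by induction from $\|f_i^k\|\le\|Fz^0\|+L\|x_i^k-z^0\|$.

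**Lemma 4.4.** Every run on $F\in\mathcal W(\rho,L)$ satisfies $\|f\|\le C(\|z^0-z^\star\|+\|r\|)$.

## 5 Rigidity along the drift

Far from the solution, a method can travel for a long time at a nearly constant velocity $u$. Its queries are then typically a distance of order $\|u\|$ apart. The Lipschitz inequality between them says nothing about oscillations much smaller than $\|u\|$, and so does not prevent such oscillations from growing.

The next lemma removes this difficulty. On a long, straight stretch, displacement along $u$ has almost no effect on $F$, so the Lipschitz inequality still holds after the drift is subtracted.

**Lemma 5.1.** For every $T>0$ there are $C_T$ and $m_T$ with the following property. Let $F\in\mathcal C(\rho,L)$, let $x_-,x_0,x_+,u\in\mathcal H$, and let $m\ge m_T$. Define $d_\pm,\theta_\pm,\Gamma_\pm$ and $\varepsilon\ge0$ by
$$d_\pm=Fx_\pm-Fx_0,\qquad x_\pm-x_0-\rho d_\pm=\mp m(u+\theta_\pm),$$
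$$\Gamma_\pm=\langle d_\pm,x_\pm-x_0-\rho d_\pm\rangle\ge0,\qquad\varepsilon^2=\sum_\pm\Big(\|\theta_\pm\|^2+\frac{\Gamma_\pm+\|d_\pm\|^2}m\Big).$$
Then for all $|t|\le T$ and $\xi\in\mathcal H$, the point $x=x_0+\xi+tu$ satisfies
$$\|Fx-F(x_0+\xi)\|^2+|\langle Fx-Fx_0,u\rangle|\le C_T\Big(\varepsilon^2+\varepsilon\|\xi\|+\frac{\|\xi\|^2}m\Big).\tag{3}$$

**Remark 5.2.** The right-hand side of (3) has no term in $\|u\|$. The lemma therefore remains useful however large the drift is compared with the oscillations.

## 6 From the average to the last iterate

We measure the total oscillation of a run by
$$\omega=\max_{e:\,h\le1}\|\Delta_ef\|.$$
Lemma 4.4 bounds $\omega$ in terms of the distance to the solution. The central step is to bound it by the initial residual instead.

**Theorem 6.1** (Finite oscillation). Every run on $F\in\mathcal C(\rho,L)$ satisfies $\omega\le C\sigma$.

**Remark 6.2.** Theorem 6.1 does not follow from the monotonicity and Lipschitz inequalities among the queries and the solution. Take (EG+) with $1/\lambda\notin\mathbb Z$. For $0\le k<K$, assign the value $(1,\epsilon)$ to $z^k=(-k\lambda\gamma,\epsilon\gamma)$ and the value $(1,0)$ to $(-k\lambda\gamma-\gamma,0)$. Place a zero far to the left. These data follow the recursion, and they satisfy every pairwise inequality when $\epsilon\le L\lambda\gamma\operatorname{dist}(1/\lambda,\mathbb Z)$. Yet their squared oscillation is at least $K\epsilon^2$. Any proof has to use $F$ at other points.

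**Theorem 6.3** (Last iterate). Suppose Assumptions 3.2 and 3.4, and let $\rho\in(\rho_0,0]$ and $L\in(0,L_0)$. There is a constant $C$, independent of the operator and the dimension, such that the following hold for (M) from a cold start.

1. If $F\in\mathcal W(\rho,L)$, then $\sum_{k\ge0}\|Fz^k\|^2\le C\|z^0-z^\star\|^2$.
2. If $F\in\mathcal C(\rho,L)$, then for every $K\ge0$,
$$\|Fz^K\|^2+\max_i\|Fx_i^K\|^2\le\frac{C\|z^0-z^\star\|^2}{K+1}.$$
On each fixed instance the left-hand side is $o(1/K)$.
3. If $F\in\mathcal C(\rho,L)$ and the method is memoryless, then $\|Fz^K\|\le C\min_{k\le K}\|Fz^k\|$.

**Remark 6.4.** Part 3 is a global stability statement: once the residual is small, it stays small. The worst-case order $1/K$ cannot be improved for memoryless methods, even on bilinear games (Golowich et al., 2020a).

The constant $C$ comes from compactness. For memoryless methods it is needed only at a bounded number of iterates. In terms of the coefficients before normalization, let
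$$\kappa=2\sum_{i,j}b_ia^0_{ij}+2\rho\eta-\eta^2.$$

**Theorem 6.5** (Explicit constant). For a memoryless method, $\kappa>0$. For every $\epsilon>0$ there is an $n_\epsilon$ such that, for all $F\in\mathcal C(\rho,L)$, all $z^0$ and all $K\ge n_\epsilon$,
$$\|Fz^k\|^2\le(1+\epsilon)\frac{D^2}{\kappa K},\qquad D:=\sup_l\|z^l-z^\star\|,$$
for all but at most $n_\epsilon$ of the indices $k\ge K$.

## 7 Analysis of EG+, RAPP and Lookahead

It remains to check convergence for particular methods. Without constraints, RAPP reads
$$w^0=z^k,\qquad w^{t+1}=z^k-\gamma Fw^t,\qquad z^{k+1}=(1-\lambda)z^k+\lambda w^\tau.\tag{RAPP}$$
Optimistic gradient with two stepsizes is
$$x^k=z^k-\gamma Fx^{k-1},\qquad z^{k+1}=z^k-\lambda\gamma Fx^k,\tag{OG}$$
where a cold start means $x^0=z^0$. Lookahead over a base map $\operatorname{Alg}$, with $n$ inner steps and weight $\mu\in(0,1]$, is
$$z^{k+1}=(1-\mu)z^k+\mu\operatorname{Alg}^n(z^k).\tag{LA}$$

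**Corollary 7.1.** Let $\rho\le0$, $\lambda>0$ and $q:=\gamma L\in(0,1)$. The conclusions of Theorem 6.3 hold in each of the following cases.

1. (EG+), if $\rho>-\gamma\big(\frac1{1+q}-\frac\lambda2\big)$.
2. (RAPP) with fixed $\tau\ge3$, if $\delta:=\frac{2q^{\tau-1}}{1-q^{\tau-1}}<1$ and $\rho>-\gamma\big(\frac1{1+\delta}-\frac\lambda2\big)$.
3. (OG), if $\rho>-\gamma\big(1-\frac{\lambda(1+q)}{2(1-q)}\big)$.
4. (LA) with any $n\ge1$ and any $\mu$, over a base map from case 1 or 2.
5. (LA) with $n=2$ over $\operatorname{id}-\gamma F$, if $2\rho>-\gamma(1-q^2-2\mu)$.

**Remark 7.2.** Case 1 contains the range $\lambda<1+2\rho/\gamma$, $\gamma<1/L$ of Pethick et al. (2023), so it answers their question positively. The endpoint $\gamma=1/L$ must be excluded, because (EG+) then does not move on $F=L\operatorname{id}$. Cases 2 and 3 cover every $\rho>-1/L$: choose $\gamma\in(-\rho,1/L)$, take $\lambda$ small and, for RAPP, take $\tau$ large but independent of $K$.

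**Remark 7.3.** In cases 1 and 2, Theorem 6.5 holds with $D=\|z^0-z^\star\|$ and $\kappa=\lambda\gamma((2-\lambda)\gamma+2\rho)$. This is the descent coefficient of the relaxed proximal point method with an exact resolvent.

## 8 Conclusion & limitations

For time-invariant methods, convergence under the weak MVI already implies a last iterate rate under cohypomonotonicity. In particular, linear interpolation stabilizes the last iterate without an increasingly accurate inner loop.

The result has several limitations. It covers deterministic, unconstrained problems, and Lemma 5.1 uses that the whole operator is single-valued and Lipschitz. The weights $b_j$ must be nonnegative, and the boundary of the convergence range is excluded. We do not give a numerical value for the constant in Theorem 6.3. Finally, we do not know whether convergence on cohypomonotone problems alone can replace Assumption 3.4.

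# Appendix

## A Preliminaries

We use four classical facts about real Hilbert spaces.

- **(F1)** A Lipschitz map from a subset of one Hilbert space to another extends to the whole space with the same constant (Kirszbraun).
- **(F2)** Every positive semidefinite kernel is the Gram kernel of a family of vectors. A permutation of a family that preserves inner products extends to an orthogonal operator on its closed span. One that preserves distances extends to a surjective affine isometry of its closed affine hull.
- **(F3)** A surjective isometry that maps a nonempty bounded set onto itself fixes the circumcenter of that set.
- **(F4)** If $U$ is orthogonal, then $\frac1m\Sigma_mw$ converges to the projection of $w$ onto $\ker(1-U)$ (von Neumann).

The numbers $\|\Delta_eg\|$, $\|X_eg\|$ and $Q_\rho(g)$ are determined by the *correlations* $\langle U^hg_i,g_j\rangle$. By dominated convergence, they are continuous under pointwise convergence of the correlations. We also use the identity
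$$\langle(1-U)w,w\rangle=\tfrac12\|(1-U)w\|^2.\tag{4}$$

## B Proofs for Section 4 (Convergence forces dissipation)

**Lemma B.1.** Let $L_1<L_0$. There is no nonzero $L_1$-feasible pattern with $\bar g\in\operatorname{ran}(1-U)$ for which either (a) $Q_{\rho_0}(g)>0$, or (b) $g_i=0$ whenever $b_i>0$.

*Proof.* Suppose there is one, in a space $\mathcal K$. Write $\bar g=(1-U)z$ and $x_i=z-(\mathcal Ag)_i$. The bounded sequences $z^k=U^kz$, $x_i^k=U^kx_i$ and $f_i^k=U^kg_i$ satisfy the linear relations in (M).

By feasibility and (F1), there is an $L_1$-Lipschitz map on $\mathcal K$ sending each $x_i^k$ to $f_i^k$. Compose it with the projection onto a ball containing all the $f_i^k$. Then multiply it by a cutoff of sufficiently small slope that equals one at all the $x_i^k$. The result is a bounded map $G_1$ with bounded support, Lipschitz constant less than $L_0$, and $G_1x_i^k=f_i^k$.

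For $R\ge1$, let $\chi(t)$ equal $0$ for $t\le R$, equal $1$ for $t\ge2R$, and be affine in between. On $\mathcal K\oplus\mathbb R$ define
$$G(x,t)=\chi(t)G_1x,\qquad\varphi=\rho_0\|G\|^2-\langle G,x\rangle,\qquad F(x,t)=\Big(G,\ \frac{\varphi}{\max\{t,R\}}\Big).$$
The function $\varphi$ is bounded and Lipschitz, uniformly in $R$. Hence $\operatorname{Lip}F\le\operatorname{Lip}G_1+\mathcal O(1/R)\le L_0$ for large $R$. Since $G$ and $\varphi$ vanish for $t\le R$, we have $F(0,0)=0$ and
$$\langle F(x,t),(x,t)\rangle=\rho_0\|G\|^2\ge\rho_0\|F(x,t)\|^2.$$
Thus $F\in\mathcal W(\rho_0,L_0)$.

Run (M) from $(z,3R)$ with history $(U^kg_i,0)_{k<0}$. Let $t^k$ and $t_i^k$ be the last coordinates of the iterates and the queries. The last coordinate of $F$ is $\mathcal O(1/R)$, so $|t_i^k-t^k|\le1$ for large $R$. As long as $t^k\ge3R$, the first coordinates follow the pattern and
$$t^{k+1}-t^k=\sum_i\frac{b_i\beta_i}{t_i^k},\qquad\beta_i=\langle g_i,x_i\rangle-\rho_0\|g_i\|^2.$$
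By (4), $\sum_ib_i\beta_i=Q_{\rho_0}(g)$. In case (a) the increment is $Q_{\rho_0}(g)/t^k+\mathcal O((t^k)^{-2})$, which is positive for large $R$. In case (b) it is zero. The run therefore follows the pattern forever, and its values have norm at least $\|g\|>0$. This contradicts Assumption 3.4. ∎

**Proof of Theorem 4.2.** Suppose that $g\ne0$ is $L$-feasible and $Q_\rho(g)\ge0$. If $g_i=0$ whenever $b_i>0$, then $\bar g=0$, which contradicts Lemma B.1(b). Otherwise
$$Q_{\rho_0}(g)=Q_\rho(g)+(\rho-\rho_0)\sum_ib_i\|g_i\|^2>0.$$
Fix $L_1\in(L,L_0)$. We modify $g$ until Lemma B.1(a) applies.

*Adding a drift.* Append one real coordinate on which $U=1$ and every $g_i$ equals $\delta>0$. This preserves feasibility, and for small $\delta$ it preserves $Q_{\rho_0}>0$. We keep the notation $g$ and call its space $\mathcal K$.

Choose $(z^k)_{k\in\mathbb Z}$ with $z^{k+1}=z^k-U^k\bar g$, and put $x_i^k=z^k-U^k(\mathcal Ag)_i$. Then $x_i^{k+h}-x_j^k=U^kX_eg$. Because of the new coordinate, $x_i^k\ne x_i^{k'}$ for $k\ne k'$.

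For each $j$, let $\pi(j)$ be the smallest index such that $x_j^0=x_{\pi(j)}^{h_j}$ for some integer $h_j$. This integer is unique. Feasibility gives $g_j=U^{h_j}g_{\pi(j)}$. Moreover,
$$X_{(i,j,h)}g=0\quad\Longrightarrow\quad\pi(i)=\pi(j)\ \text{ and }\ h+h_i=h_j.\tag{5}$$

*Closing the orbit.* Let $\chi_N=(2N)^{-1/2}\mathbf 1_{[0,N)}\in\ell^2(\mathbb Z)$. In $\ell^2(\mathbb Z;\mathcal K)$ define
$$w_i^k=\chi_N(k)U^kg_i,\qquad g_j^{(N)}=S^{h_j}(1-S^N)w_{\pi(j)}.$$
Then $\bar g^{(N)}\in\operatorname{ran}(1-S)$ and $\|g_j^{(N)}\|=\|g_j\|$. Since
$$\langle S^hw_i,w_j\rangle=\frac{(N-|h|)_+}{2N}\langle U^hg_i,g_j\rangle,$$
the correlations of $g^{(N)}$ converge to those of $g$. In particular $Q_{\rho_0}(g^{(N)})>0$ for large $N$. It remains to show that $g^{(N)}$ is $L_1$-feasible.

*Long lags.* The drift coordinate of $g_j^{(N)}$ is $\delta S^{h_j}\psi$, where $\psi=(1-S^N)\chi_N$ has norm one. We have $\|\Sigma_h(S^{h_j}-1)\psi\|\le2|h_j|$. Hence
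$$\|X_eg^{(N)}\|\ge\delta\|\Sigma_h\psi\|-C_g,$$
with $C_g$ independent of $e$ and $N$. Now $\Sigma_h\psi=(1-S^h)\Sigma_N\chi_N$, and $\Sigma_N\chi_N$ is the tent $k\mapsto(N-|k|)_+/\sqrt{2N}$. This gives $\|\Sigma_h\psi\|\ge h/\sqrt2$ for $h\le N/2$. The norm is nondecreasing in $h$, because the autocorrelation of a symmetric unimodal sequence is nonincreasing.

Choose an integer $H$ with $L_1(\delta H/\sqrt2-C_g)\ge2\|g\|$. Since $\|\Delta_eg^{(N)}\|\le2\|g\|$, all constraints with $h\ge H$ hold once $N\ge2H$.

*Short lags.* Finitely many $e$ remain. If $X_eg=0$, then $\Delta_eg^{(N)}=0$ by (5). Otherwise $\|\Delta_eg\|<L_1\|X_eg\|$, and this inequality passes to $g^{(N)}$ for large $N$.

Thus $g^{(N)}$ contradicts Lemma B.1(a). ∎

**Proof of Corollary 4.3.** Suppose that for every $n$ some pattern of norm one violates (1) with $c=1/n$ and $C=P=n$. The form $Q_\rho$ is bounded on such patterns. Along this sequence, therefore, $V\to0$ and $\liminf Q_\rho\ge0$. Pass to a subsequence on which all correlations converge. By (F2), the limits are the correlations of a pattern. That pattern has norm one, is $L$-feasible and has $Q_\rho\ge0$, contrary to Theorem 4.2. ∎

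**Proof of Lemma 4.4.** Let $g=f\mathbf 1_{[0,K)}$. Sum the weak MVI at the points $x_i^k$, $0\le k<K$, with weights $b_i$. Using
$$2\langle v^k,z^k-z^\star\rangle=\|z^k-z^\star\|^2-\|z^{k+1}-z^\star\|^2+\|v^k\|^2,$$
we obtain
$$0\le\tfrac12\|z^0-z^\star\|^2+Q_\rho(g)+\|g\|\|r\|.$$

Let $e$ have lag $h\le P$. For $0\le k<K-h$, (2) gives $\|(\Delta_eg)^k\|\le L\|(X_eg+\Delta_er)^k\|$. The other nonzero entries of $\Delta_eg$ have $-h\le k<0$ or $K-h\le k<K$. The former are at most $C\sigma$ by (2). The latter tend to zero as $K\to\infty$, by Assumption 3.4. Hence $\limsup_KV(g)\le C\sigma$. By (1),
$$c\|g\|^2\le CV(g)^2+\tfrac12\|z^0-z^\star\|^2+\|g\|\|r\|.$$
Apply Young's inequality, let $K\to\infty$, and use $\|Fz^0\|\le L\|z^0-z^\star\|$. ∎

## C Proofs for Section 5 (Rigidity along the drift)

**Proof of Lemma 5.1.** Take $m\ge\max\{2T,1\}$ and write $\phi=Fx-Fx_0$. Then
$$x-x_\pm-\rho(\phi-d_\pm)=\pm(m\pm t)(u+\theta_\pm)+(\xi-\rho\phi-t\theta_\pm).$$
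By comonotonicity, this vector has nonnegative inner product with $\phi-d_\pm$. Divide by $m\pm t\ge m/2$ and use $\pm\langle d_\pm,u+\theta_\pm\rangle=-\Gamma_\pm/m$. This gives
$$\pm\langle\phi,u\rangle\ge-\frac{\Gamma_\pm}m-\|\phi\|\|\theta_\pm\|-\frac2m\|\phi-d_\pm\|\,\|\xi-\rho\phi-t\theta_\pm\|.$$
The two signs together yield
$$|\langle\phi,u\rangle|\le C_T\Big(\varepsilon^2+\varepsilon\|\phi\|+\frac{\|\phi\|^2+\|\xi\|^2}m\Big).\tag{6}$$

Fix $\alpha\in(-\rho,1/L)$. By Banach's fixed point theorem there is an $x'$ with
$$x'=x_0+\xi+\alpha W,\qquad W=Fx-Fx'.$$
Since $x-x'=tu-\alpha W$, comonotonicity gives
$$(\alpha+\rho)\|W\|^2\le T|\langle W,u\rangle|.$$
Put $\xi'=\xi+\alpha W$ and $\phi'=Fx'-Fx_0$. Then $\|\phi'\|\le L\|\xi'\|$ and $\phi=\phi'+W$. So $\xi'$, $\phi'$ and $\phi$ all have norm at most $C(\|\xi\|+\|W\|)$. Apply (6) at $x$, and also at $x'$ with $t=0$. We get
$$\|W\|^2+|\langle\phi,u\rangle|\le C_T\Big(\varepsilon^2+\varepsilon\|\xi\|+\varepsilon\|W\|+\frac{\|\xi\|^2+\|W\|^2}m\Big).$$
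For large $m$, Young's inequality absorbs the terms containing $W$ into the left-hand side. Finally,
$$\|Fx-F(x_0+\xi)\|\le(1+\alpha L)\|W\|\le2\|W\|.\qquad∎$$

## D Proofs for Section 6 (From the average to the last iterate)

For a run on $F\in\mathcal C(\rho,L)$, Lemma 4.4 gives $f\in\ell^2$. For $h\ge1$ and $k\ge0$, define
$$\Gamma_h^k=\sum_ib_i\Big(\langle f_i^{k+h}-f_i^k,\,x_i^{k+h}-x_i^k\rangle-\rho\|f_i^{k+h}-f_i^k\|^2\Big)\ge0.$$
With $g=(S^h-1)f$, identity (2) gives
$$\Gamma_h^k=-\langle\bar g^k,(\Sigma_hv)^k\rangle-\sum_ib_i\big\langle g_i^k,\big((\mathcal A+\rho)g-(S^h-1)r\big)_i^k\big\rangle.\tag{7}$$

**Lemma D.1.** With a constant $C$ that does not depend on $h$,
$$\|(S^h-1)f\|^2+\sum_{k\ge0}\Gamma_h^k\le C\omega^2+C_h\sigma^2.$$

*Proof.* The right-hand side of (7) vanishes for $k<-h$. For $-h\le k<0$ its absolute value is at most $C_h\sigma^2$, by (2). Sum it over $k\in\mathbb Z$. Since $\bar g=(S-1)\Sigma_hv$, identity (4) gives
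$$\sum_{k\ge0}\Gamma_h^k\le Q_\rho(g)+2\|g\|\|r\|+C_h\sigma^2.$$
For $e$ of lag at most $P$ we have $\|\Delta_eg\|\le2\|\Delta_ef\|\le2P\omega$. So (1) gives $Q_\rho(g)\le-c\|g\|^2+C\omega^2$. Young's inequality completes the proof. ∎

**Proof of Theorem 6.1.** Suppose the claim fails. The class $\mathcal C(\rho,L)$ is invariant under the rescalings $F\mapsto F(\beta\,\cdot)/\beta$, $\beta>0$. Hence there is a sequence of runs, indexed by $n$, with
$$\omega=1,\qquad\sigma\to0.$$
We suppress the index $n$. From these runs we construct a pattern that contradicts Theorem 4.2.

*Step 1: the limit pattern.* By Lemma D.1, $\limsup_n\|\Delta_ef\|\le C$ for every $e$, with the same $C$. Pass to a subsequence on which all distances between the points $S^kf_i\in\ell^2$, $k\in\mathbb Z$, converge. By polarization and (F2), the limits are the distances of a bounded family $(\phi_i^k)$ in a Hilbert space. The shift $\phi_i^k\mapsto\phi_i^{k+1}$ extends to a surjective affine isometry of its closed affine hull.

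By (F3) this isometry has a fixed point, which we take as the origin. Then $\phi_i^k=U^kg_i$ for a pattern $g$. Subtract from every $g_i$ the projection of $\bar g$ onto $\ker(1-U)$. The distances do not change, and (F4) now gives
$$\tfrac1m\Sigma_m\bar g\to0.\tag{8}$$
Also $g\ne0$, because $\max_{e:\,h\le1}\|\Delta_eg\|=1$.

Call a combination $\sum c_{k,i}S^kf_i$ with fixed coefficients *balanced* if $\sum c_{k,i}=0$ and $\sum(1+|k|)|c_{k,i}|<\infty$. We have $\|S^kf_i-f_1\|\le1+|k|$. By dominated convergence, inner products of balanced combinations converge to those of the corresponding combinations of the $U^kg_i$.

*Step 2: the runs are nearly straight.* For $m\ge1$, let $u=\frac1m\Sigma_mv$. Write $o(1)$ for a quantity whose absolute value satisfies $\lim_{m\to\infty}\limsup_{n\to\infty}|\cdot|=0$.

Fix $p$ with $b_p>0$. For $k\ge m$, consider Lemma 5.1 with $x_0=x_p^k$, $x_\pm=x_p^{k\pm m}$ and direction $u^k$. Denote its error by $\varepsilon_k$. By (2), the vectors $\theta_\pm$ are the $k$-th entries of
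$$\theta_+=\tfrac1m(S^m-1)\big((\mathcal A+\rho)f-r\big)_p,\qquad\theta_-=S^{-m}\theta_++(S^{-m}u-u).$$
Lemma D.1 gives $\|\theta_+\|=o(1)$. The combination $S^{-m}u-u$ is balanced, so its norm is $o(1)$ by (8). The remaining terms of $\sum_{k\ge m}\varepsilon_k^2$ add up to at most
$$\frac2m\Big(\frac1{b_p}\sum_{k\ge0}\Gamma_m^k+\|(S^m-1)f\|^2\Big),$$
which is $o(1)$ by Lemma D.1. Therefore
$$\sum_{k\ge m}\varepsilon_k^2=o(1).\tag{9}$$

*Step 3: removing the drift.* For each $e$, let $t_e$ be the sum of the coefficients with which the vectors $S^kf_i$ enter $X_ef$. It depends on neither $m$ nor $n$. Put
$$\xi_e=X_ef-t_eu+\Delta_er.$$
The combination $X_ef-t_eu$ is balanced, by fading memory, and $\|r\|\to0$. Hence (8) gives
$$\|\xi_e\|=\|X_eg\|+o(1),\qquad\langle\Delta_ef,\xi_e\rangle=\langle\Delta_eg,X_eg\rangle+o(1).\tag{10}$$

Fix $e=(i,j,h)$, and let $e'=(i,p,h)$ and $e''=(j,p,0)$. Then $\xi_e=\xi_{e'}-\xi_{e''}$. By (2),
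$$x_i^{k+h}=x_p^k+\xi_{e'}^k+t_{e'}u^k.$$
Sum (3) over $k\ge m$, and use (9), (10) and the Cauchy–Schwarz inequality. This gives
$$\sum_{k\ge m}\Big(\|f_i^{k+h}-F(x_p^k+\xi_{e'}^k)\|^2+|\langle f_i^{k+h}-f_p^k,u^k\rangle|\Big)=o(1).\tag{11}$$
The same holds with $f_j^k$ and $\xi_{e''}^k$ in place of $f_i^{k+h}$ and $\xi_{e'}^k$. The indices $k<m$ contribute at most $C_{m,e}\sigma^2=o(1)$ to $\|\Delta_ef\|^2$ and to $\langle\Delta_ef,\xi_e\rangle$, again by (2).

Apply the Lipschitz inequality between $x_p^k+\xi_{e'}^k$ and $x_p^k+\xi_{e''}^k$. With the first term of (11), it yields
$$\|\Delta_ef\|\le L\|\xi_e\|+o(1).$$
Next apply comonotonicity between $x_i^{k+h}$ and $x_j^k$, whose difference is $\xi_e^k+t_eu^k$. With the second term of (11), it yields
$$\langle\Delta_ef,\xi_e\rangle\ge\rho\|\Delta_ef\|^2-o(1).$$
Passing to the limit with (10), we find for every $e$ that
$$\|\Delta_eg\|\le L\|X_eg\|,\qquad\langle\Delta_eg,X_eg\rangle\ge\rho\|\Delta_eg\|^2.\tag{12}$$

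*Step 4: the contradiction.* By (12), $g$ is $L$-feasible. Multiply the second inequality in (12) by $b_ib_j$ and sum over $i$ and $j$. With $w=\sum_ib_i((\mathcal A+\rho)g)_i$, identity (4) gives
$$\begin{aligned}0&\le\tfrac12\|U^h\bar g-\bar g\|^2-\sum_{i,j}b_ib_j\langle\Delta_eg,\Delta_e(\mathcal A+\rho)g\rangle\\&=2Q_\rho(g)+\langle U^h\bar g,w-\bar g\rangle+\langle U^{-h}\bar g,w\rangle.\end{aligned}$$
Average over $0\le h<H$ and let $H\to\infty$. The last two terms vanish by (8). Thus $Q_\rho(g)\ge0$, contrary to Theorem 4.2. ∎

**Proof of Theorem 6.3.** For every run,
$$\|Fz^k\|\le\|f_1^k\|+L\|(\mathcal Af-r)_1^k\|.\tag{13}$$
Part 1 follows from (13) and Lemma 4.4 with $r=0$.

Now consider any run on $F\in\mathcal C(\rho,L)$. For $h=1$, the first term in (7) equals
$$\tfrac12\big(\|v^k\|^2-\|v^{k+1}\|^2+\|v^{k+1}-v^k\|^2\big).$$
Sum $\Gamma_1^k\ge0$ over $0\le k<K$ and use the Cauchy–Schwarz inequality. We obtain
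$$\|v^K\|^2\le\|v^0\|^2+C(\omega^2+\|r\|^2).$$
Also $\|f_i^K-v^K\|\le\omega$. Theorem 6.1, (2) and (13) therefore give $\|Fz^K\|+\|f^K\|\le C\sigma$ for all $K\ge0$.

A run viewed from time $k$ onward is again a run with bounded history. Let $r^{(k)}$ be its history term and put $\sigma_k=\|Fz^k\|+\|r^{(k)}\|$. Then
$$\|Fz^K\|+\|f^K\|\le C\sigma_k\qquad\text{for all }0\le k\le K.\tag{14}$$
For a memoryless method $r^{(k)}=0$, which proves part 3.

For a cold start, Young's convolution inequality and fading memory give
$$\sum_{k\ge0}\|r^{(k)}\|^2\le\|f\|^2\sum_{j\ge0}\Big(\sum_{l>j}\|a^l\|\Big)^2\le C\|f\|^2.$$
With part 1 and Lemma 4.4, this shows $\sum_k\sigma_k^2\le C\|z^0-z^\star\|^2$. Squaring (14) and averaging over $0\le k\le K$ proves the bound in part 2. Averaging over $K/2\le k\le K$ gives $o(1/K)$. ∎

**Proof of Theorem 6.5.** Regard a tuple $g\in\mathcal H^s$ as a pattern with $U=1$. A constant tuple is feasible and has $2Q_\rho(g)=-\kappa\|\bar g\|^2$. So $\kappa>0$ by Theorem 4.2.

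Take $\epsilon\in(0,1)$. Apply one iteration to two points $z,z'$, obtaining $z_+,z'_+$, and let $g$ be the difference of their tuples of values. Comonotonicity and Young's inequality give
$$\|z_+-z'_+\|^2-\|z-z'\|^2\le2Q_\rho(g)\le-(1-\epsilon)\kappa\|\bar g\|^2+C_\epsilon\max_{i,j}\|g_i-g_j\|^2.\tag{15}$$
Let $\omega_l$ be the oscillation of the run restarted at time $l\ge1$. Theorems 6.1 and 6.3 give $\omega_l^2\le CD^2/l$. Put $u=\frac1m\Sigma_mv$. Summing (15) first along the pairs $(z^k,z^\star)$, and then along the pairs $(z^k,z^{k+m})$, yields
$$(1-\epsilon)\kappa\sum_{k\ge l}\|v^k\|^2\le D^2\Big(1+\frac{C_\epsilon}l\Big),\qquad\|u^k\|^2\le\|u^l\|^2+\frac{C_\epsilon D^2}{m^2l}\quad(k\ge l).$$
Average the second inequality over $\epsilon K\le l\le K$, and use $\sum_{k\ge l}\|u^k\|^2\le\sum_{k\ge l}\|v^k\|^2$. For $m$ and $K$ large in terms of $\epsilon$, we get
$$\|u^k\|^2\le(1-\epsilon)^{-3}\frac{D^2}{\kappa K}\qquad\text{for all }k\ge K.$$
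Fix such an $m$. Since $Fz^k=f_1^k$,
$$\sum_{k\ge K}\|Fz^k-u^k\|^2\le m^2\omega_K^2\le\frac{Cm^2D^2}K.$$
So $\|Fz^k-u^k\|^2>\epsilon^2D^2/(\kappa K)$ for at most $Cm^2/\epsilon^2$ indices $k\ge K$. The triangle inequality, with a smaller choice of $\epsilon$, completes the proof. ∎

## E Proofs for Section 7 (Analysis of EG+, RAPP and Lookahead)

**Proof of Corollary 7.1.** All five methods satisfy Assumption 3.2. Each condition is strict and implies $-\rho<\gamma<1/L$. It therefore still holds for some $L_0>L$ and $\rho_0\in[-1/L_0,\rho)$. So it suffices to show that each condition implies convergence on $\mathcal W(\rho,L)$. For a memoryless method $\|f^k\|\le C\|Fz^k\|$, and it is enough to prove
$$\|z_+-z^\star\|^2\le\|z-z^\star\|^2-c\|Fz\|^2.\tag{16}$$

*Cases 1 and 2.* Let $g=Fw^{\tau-1}$ and $g'=Fw^{\tau-2}$, so that $z-w^{\tau-1}=\gamma g'$ and $z_+=z-\lambda\gamma g$. Lipschitz continuity gives
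$$\|g-g'\|\le q^{\tau-1}\|Fz\|,\qquad\|Fz\|\le\|g\|+q\|g'\|\le2\|g'\|+\|g-g'\|.$$
Thus $\|g-g'\|\le\delta\|g'\|$. For $\tau=2$ we have $g'=Fz$, and this holds with $\delta=q$. It follows that $(1-\delta)\|g'\|\le\|g\|\le(1+\delta)\|g'\|$. Hence $\|Fz\|\le C\|g\|$ and
$$2\langle g,g'\rangle\ge\|g\|^2+(1-\delta^2)\|g'\|^2\ge\frac2{1+\delta}\|g\|^2.$$
The weak MVI at $w^{\tau-1}$ now gives
$$\|z_+-z^\star\|^2\le\|z-z^\star\|^2-2\lambda\gamma\Big(\rho+\frac\gamma{1+\delta}-\frac{\lambda\gamma}2\Big)\|g\|^2,$$
which implies (16).

*Case 3.* Let $f^{-1}$ be arbitrary, and put
$$A_K^2=\sum_{k=0}^K\|f^k\|^2,\qquad E_K^2=\sum_{k=0}^K\|f^k-f^{k-1}\|^2.$$
From $x^{k+1}-x^k=-\lambda\gamma f^k-\gamma(f^k-f^{k-1})$ we get
$$(1-q)E_K\le\lambda qA_K+\|f^0-f^{-1}\|.$$
Summing the weak MVI at the points $x^k$ gives
$$\Big(\gamma+\rho-\frac{\lambda\gamma}2\Big)A_K^2\le\frac{\|z^0-z^\star\|^2}{2\lambda\gamma}+\gamma A_KE_K.$$
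The hypothesis says that $\gamma+\rho-\lambda\gamma/2>\lambda\gamma q/(1-q)$. Hence $A_K$ is bounded and $f^k\to0$.

*Case 4.* The map $\operatorname{Alg}^n$ inherits (16) from $\operatorname{Alg}$. By convexity of the squared norm, (LA) satisfies (16) with $\mu c$ in place of $c$.

*Case 5.* This is the estimate of Pethick et al. (2023). Let $f=Fz$ and $g=F(z-\gamma f)$. Then $z_+=z-\mu\gamma(f+g)$ and $2\langle f,g\rangle\ge(1-q^2)(\|f\|^2+\|g\|^2)$. The weak MVI at both queries gives
$$\|z_+-z^\star\|^2\le\|z-z^\star\|^2-\mu\gamma\big(\gamma(1-q^2-2\mu)+2\rho\big)\big(\|f\|^2+\|g\|^2\big),$$
which implies (16). ∎
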